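# Residual Variance and Prediction Error of Regression Models after Initial Ordering of Variables

Claude

*Autonomous unpublished manuscript*

*We study the nested list of regression models obtained by ordering predictors according to their t-statistics, when the number of predictors is proportional to the sample size. For correlated normal predictors we determine the residual sum of squares and the prediction error of all models on the list simultaneously. This identifies the averaging factor that turns the residual sum of squares into a consistent variance estimator. We show that no deterministic penalty or averaging factor always finds the best predictor on the list, and we give a closed-form criterion that does so asymptotically. For a nearly saturated full model, the usual degrees-of-freedom correction halves the penalty needed to avoid selecting almost all variables.*

**Keywords** Averaging factor; Freedman's paradox; Generalized information criterion; Ordering of variables; Prediction error.

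**Mathematics Subject Classification** 62J05; 62H10.

## 1. Introduction

Suppose that the data follow the linear model

$$Y=X\beta+\varepsilon, \tag{1}$$

where $X$ is an $n\times M$ matrix with $M=M_n<n$, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$. Let $\hat\beta$, $\hat\sigma^2$ and $T_1,\dots,T_M$ be the least squares estimator, the unbiased variance estimator and the $t$-statistics of the full model. Zheng and Loh (1995, 1997) proposed sorting the predictors so that $|T_{i_1}|\ge\dots\ge|T_{i_M}|$ and searching only the models $J_j=\{i_1,\dots,i_j\}$. Writing $RSS_j$ for the residual sum of squares of $J_j$, Mielniczuk and Teisseyre (2012) chose $j$ by minimizing

$$\widetilde{GIC}(j)=n\log\frac{RSS_j}{n-c_{n,j}}+ja_n,\qquad 0\le c_{n,j}\le M. \tag{2}$$

Their consistency theorem, which requires $M=o(a_n)$ and $a_n=o(n)$, holds for every averaging factor $1/(n-c_{n,j})$. Their simulations favour $c_{n,j}=j$ over $c_{n,j}=0$. Pokarowski and Mielniczuk (2015) later gave nonasymptotic bounds on the selection error of the ordered search.

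The choice $c_{n,j}=j$ gives an unbiased variance estimator in a correct model fixed in advance. But $J_j$ is selected and refitted on the same sample. We therefore ask which averaging factor is right after the ordering, and whether any criterion of the form (2) finds the best predictor on the list.

For a list fixed in advance and normal predictors, $nRSS_j/(n-j)^2$ estimates the prediction error and its minimizer is asymptotically optimal (Breiman and Freedman, 1983; Leeb, 2008). Less is known for the ordered list. Freedman (1983) found the limit of $R^2$ after screening and refitting for pure noise and orthonormal columns, although his simulation used independent normal predictors. Chang et al. (2021) analysed the related procedure of pruning and retraining with correlated normal predictors. Their prediction describes retraining on a fresh sample, and they report a discrepancy when the sample is reused.

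The degrees of freedom spent on model search were computed by Tibshirani (2015) for orthogonal designs, and represented as boundary integrals by Mikkelsen and Hansen (2018). Consistent risk estimators were given by Deledalle et al. (2013) for hard thresholding and by Tian Harris (2016) for selected models of size $O(n^{1/4})$. Bellec and Tan (2024) estimate out-of-sample errors for iterative algorithms with Lipschitz steps. Here the estimator is discontinuous, the predictors are correlated and the selected models have size of order $n$.

This article has two aims. The first is to describe the whole ordered list exactly in the limit (Theorems 2.1–2.3). This solves Freedman's problem for the design he simulated and, for $M<n$ and normal predictors, the same-sample retraining problem. The second is to draw the consequences for selection. Every deterministic penalty is inefficient (Theorem 2.4), whereas a data-dependent averaging factor leads to an efficient criterion (Theorems 2.5 and 2.6). Autoregression is not treated.

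The results are stated in Sec. 2 and illustrated in Sec. 3. All proofs are in the Appendix.

## 2. Preliminaries and Results

Let $\hat\beta(J)$ be the least squares estimator in model $J$, completed by zeros. The index $j$ runs over $0,\dots,M$. The vector $\beta$ may depend on $n$ and need not be sparse. We use the following conditions.

- (A1) $M/n\to\gamma\in(0,1)$.
- (A2) The rows of $X$ are iid $N(0,\Sigma)$, where $\Sigma=\Sigma_n$ has unit diagonal and smallest eigenvalue bounded away from zero.
- (A3) $\beta'\Sigma\beta$ is bounded.
- (A4) The rows are iid $N(0,I)$. The empirical distribution of the numbers $\sqrt{n-M}\,\beta_i/\sigma$ converges, together with its second moment, to that of a square integrable variable $\Theta$.
- (A4') The rows are iid $N(0,I)$. The support $\Gamma$ of $\beta$ is finite, and neither $\Gamma$ nor $\beta_\Gamma$ depends on $n$.

Each of (A4) and (A4') implies (A2) and (A3). No upper bound on the eigenvalues of $\Sigma$ is imposed. Define

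$$PE_j=\sigma^2+\|\Sigma^{1/2}(\hat\beta(J_j)-\beta)\|^2,\qquad L_j=\|X(\hat\beta(J_j)-\beta)\|^2,\qquad \Delta_j=\frac{\varepsilon'X(\hat\beta(J_j)-\beta)}{\sigma^2}.$$

These are the prediction error for a new observation, the loss at the design points and the realized degrees of freedom. Note that

$$RSS_j=\|\varepsilon\|^2-2\sigma^2\Delta_j+L_j. \tag{3}$$

### 2.1. *Correlated Predictors*

Put $\delta=\hat\beta-\beta$. For a set $J$ with complement $D$, let

$$\langle a,b\rangle_J=a_D'(\Sigma_{DD}-\Sigma_{DJ}\Sigma_{JJ}^{-1}\Sigma_{JD})b_D,$$

$$\kappa(J)=\frac{\langle\hat\beta,\delta\rangle_J}{\sigma^2+\langle\delta,\delta\rangle_J},\qquad v(J)=\frac{\langle\hat\beta,\hat\beta\rangle_J-\kappa(J)\langle\hat\beta,\delta\rangle_J}{\sigma^2}.$$

To interpret these numbers, take a new observation $(x_0,y_0)$ and regress $y_0$ on $x_{0,J}$ and on the error $y_0-x_0'\hat\beta$ of the full model. The coefficient of that error is $1-\kappa(J)$, and the residual variance is $\sigma^2v(J)$. Write $\kappa_j=\kappa(J_j)$ and $v_j=v(J_j)$.

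**Theorem 2.1.** *Under (A1)–(A3), uniformly in $j$,*

$$\begin{aligned}
RSS_j/\sigma^2&=n-M+(n-j)v_j+o_P(n),\\
\Delta_j&=M-(n-j)\kappa_j+o_P(n),\\
L_j/\sigma^2&=M+(n-j)(v_j-2\kappa_j)+o_P(n),\\
PE_j/\sigma^2&=\frac{n}{n-M}(1-\kappa_j)^2+\frac{n}{n-j}\,v_j+o_P(1).
\end{aligned}$$

**Remark 2.1.** The proof also covers any family of $e^{o(n)}$ models chosen as a function of $\hat\beta$, for example by the magnitudes $|\hat\beta_i|$. In that case $\Sigma$ may be any positive definite matrix.

### 2.2. *Independent Predictors*

Let $\xi\sim N(0,1)$ be independent of $\Theta$, and let $T=\Theta+\xi$. For $\alpha\in[0,1]$, define $t\in[0,\infty]$ by $P(|T|>t)=\alpha$, and put

$$m_1=E[T^2;|T|\le t],\qquad m_2=E[T\xi;|T|\le t],\qquad m_3=E[\xi^2;|T|\le t],$$

$$\bar\kappa(\alpha)=\frac{\gamma m_2}{1-\gamma+\gamma m_3},\qquad \bar v(\alpha)=\frac{\gamma}{1-\gamma}\,(m_1-\bar\kappa(\alpha)m_2).$$

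**Theorem 2.2.** *Under (A1) and (A4), $\kappa_j-\bar\kappa(j/M)$ and $v_j-\bar v(j/M)$ tend to zero in probability, uniformly in $j$. Under (A1) and (A4'), the same holds with $\Theta=0$, uniformly in $j\ge|\Gamma|$.*

For $\Theta=0$ we have $\bar v=\bar\kappa$, and all three moments equal $1-\alpha-2t\varphi(t)$, where $\varphi$ is the standard normal density. Substitution in Theorem 2.1 answers our first question.

**Corollary 2.1.** *Assume (A1) and (A4'). Then $RSS_j/(n-c_{n,j})\xrightarrow{P}\sigma^2$ uniformly in $j\ge|\Gamma|$ if and only if, uniformly in such $j$,*

$$c_{n,j}=j+M\,\frac{2(1-\gamma)t\varphi(t)}{1-\gamma\{\alpha+2t\varphi(t)\}}+o(n),\qquad \alpha=\frac jM=P(|\xi|>t). \tag{4}$$

For $\beta=0$, the right-hand side of (4) divided by $n$ gives the limit of $R^2$ after screening at level $\alpha$. Freedman's value for orthonormal columns is $\gamma\{\alpha+2t\varphi(t)\}$, which is strictly larger for $0<\alpha<1$.

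**Remark 2.2.** Assume (A1) and (A4), and let $j/M\to\alpha\in(0,1)$. By Lemma A.1, refitting $J=J_j$ on a fresh sample of size $n$ gives prediction error $n(\sigma^2+\langle\beta,\beta\rangle_J)/(n-j)+o_P(1)$. Moreover,

$$\sigma^2+\langle\beta,\beta\rangle_J=\sigma^2v_j+(1-\kappa_j)^2(\sigma^2+\langle\delta,\delta\rangle_J).$$

If $p$ is the density of $|T|$, then $1-\alpha-m_3=-p'(t)$, because $\varphi''(z)=(z^2-1)\varphi(z)$. The excess of $PE_j$ over the fresh-sample error therefore tends to

$$-\frac{\sigma^2\gamma(1-\bar\kappa)^2\,p'(t)}{(1-\gamma)(1-\gamma\alpha)}.$$

Provided $\bar\kappa\ne1$, reusing the sample is better than drawing a new one exactly when the density of the absolute $t$-statistics has positive slope at the cut-off.

### 2.3. *Nearly Saturated Full Model*

When few residual degrees of freedom remain, the two usual averaging factors have different critical penalties. Put $K=\frac43(\pi/2)^{1/4}$.

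**Theorem 2.3.** *Assume (A4'), and let $\nu=n-M$ satisfy $\nu/n\to0$ and $\nu/\log n\to\infty$. Then*

$$\sqrt{n/\nu}\;\min_j\frac{RSS_j}{n-j}\xrightarrow{P}K\sigma^2.$$

*Let $\hat j$ minimize (2), where $a_n\to\infty$ and $a_n=o(n)$, and put*

$$\ell_n=\log(n/\nu)\ \text{ if } c_{n,j}=0,\qquad \ell_n=\tfrac12\log(n/\nu)-\log K\ \text{ if } c_{n,j}=j.$$

*Then $\hat j/M\xrightarrow{P}1$ if $\limsup(a_n-\ell_n)<0$, and $\hat j/M\xrightarrow{P}0$ if $\liminf(a_n-\ell_n)>0$.*

### 2.4. *Deterministic Penalties*

With nonrandom $a_n$ and $c_{n,j}$, criterion (2) is a special case of

$$n\log RSS_j+\mathrm{pen}_n(j), \tag{5}$$

where $\mathrm{pen}_n$ is an arbitrary nonrandom real function. This class contains the Akaike and Schwarz rules, generalized cross-validation and all their nonlinear modifications of the penalty.

**Theorem 2.4.** *Assume (A1). There exist $\eta>0$ and two sequences $\beta^{(1)},\beta^{(2)}$ satisfying (A4) such that, for every sequence $\mathrm{pen}_n$, the minimizer $\hat j$ of (5) satisfies*

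$$\max_{l=1,2}P_{\beta^{(l)}}\Big(PE_{\hat j}\ge\min_jPE_j+\eta\sigma^2\ \text{ and }\ L_{\hat j}\ge\min_jL_j+\eta n\sigma^2\Big)\to1.$$

### 2.5. *A Data-dependent Averaging Factor*

Let $h=n^{-1/3}$ and $t_j=|T_{i_{j+1}}|$. Put $\hat c_M=M$ and, for $j<M$,

$$\hat c_j=j+\frac1h\sum_{i:\ t_j<|T_i|\le t_j+h}|T_i|\,\frac{\hat\beta_i(J_j)}{\hat\beta_i}. \tag{6}$$

The sum runs over the predictors that only just enter $J_j$. For orthogonal columns the ratios equal one, and (6) is a histogram version of the formula of Tibshirani (2015). Define

$$\widehat{PE}_j=\frac{n}{(n-j)^2}\left[RSS_j-RSS_M+\hat\sigma^2\,\frac{(n-M+\hat c_j-j)^2}{n-M}\right]. \tag{7}$$

**Theorem 2.5.** *Under (A1)–(A3), $\max_j|\widehat{PE}_j-PE_j|\xrightarrow{P}0$. Hence the minimizer $\hat j$ of (7) satisfies $PE_{\hat j}/\min_jPE_j\xrightarrow{P}1$.*

Criterion (7) requires no resampling and no knowledge of $\Sigma$. Replacing $\hat c_j$ by $j$ reduces it to $nRSS_j/(n-j)^2$. Like the estimators of Bellec and Tan (2024), it is the squared norm of a weighted sum of residual vectors from successive fits.

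### 2.6. *Deterministic Covariates*

The factor (6) does not rely on normality of the predictors. For a nonrandom design we assume the following.

- (A5) The diagonal entries of $X'X/n$ are bounded, its smallest eigenvalue is bounded away from zero, and $\|X\beta\|^2/n$ is bounded.

**Theorem 2.6.** *Under (A1) and (A5), $\max_j|\hat c_j-\Delta_j|=O_P(n^{5/6}\log n)$. In particular, $RSS_j/(n-\hat c_j)\xrightarrow{P}\sigma^2$ uniformly over those $j$ for which $J_j$ contains the support of $\beta$.*

## 3. Numerical Illustration

Table 1 evaluates the limits of Sec. 2.2 for $\beta=0$, $\sigma^2=1$ and $\gamma=1/2$, the proportion used by Freedman (1983). The entries come from the formulas and not from simulation.

**Table 1.** Limits along the ordered list for pure noise

| $j/M$ | $c_{n,j}/j$ from (4) | $R^2$ | $R^2$, orthonormal design | $RSS_j/(n-j)$ | $nRSS_j/(n-j)^2$ | $PE_j$ |
|---|---|---|---|---|---|---|
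| 0.05 | 3.66 | 0.092 | 0.140 | 0.932 | 0.956 | 1.105 |
| 0.10 | 3.17 | 0.159 | 0.220 | 0.886 | 0.932 | 1.199 |
| 0.25 | 2.48 | 0.311 | 0.362 | 0.788 | 0.901 | 1.475 |
| 0.50 | 1.80 | 0.450 | 0.464 | 0.733 | 0.978 | 1.831 |

The choice $c_{n,j}=j$ corrects in the right direction, but by too little. At $j=M/4$, the classical estimator reports a prediction error 10% below that of the empty model. The actual error is almost 50% above it.

## Appendix

We take $\sigma=1$ and write $\nu=n-M$. The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $j$. Let $F$ be the distribution function of $|\xi|$, and put $H(s)=\int_0^sF^{-1}(u)^2du$. Then $H(s)\sim\pi s^3/6$ as $s\to0$.

The first lemma is the classical normal–Wishart conjugacy. We use it to condition on $\hat\beta$, which nearly fixes the list while leaving $X'X$ a Wishart matrix.

**Lemma A.1.** *Let the rows of $X$ be iid $N(0,\Sigma)$. Then $\Sigma^{1/2}\delta$ is distributed as $U/\sqrt V$, where $U\sim N(0,I_M)$ and $V\sim\chi^2_{\nu+1}$ are independent. Given $\delta$, the matrix $X'X$ is Wishart with $n+1$ degrees of freedom and scale matrix $\Psi=(\Sigma^{-1}+\delta\delta')^{-1}$.*

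*Proof.* Given $A=X'X$, we have $\delta\sim N(0,A^{-1})$. The joint density of $(A,\delta)$ is therefore proportional to

$$|A|^{(n-M)/2}\exp\{-\mathrm{tr}(\Psi^{-1}A)/2\}.$$

This gives the conditional law. Integrating over $A$ leaves a multiple of $(1+\delta'\Sigma\delta)^{-(n+1)/2}$, which is the stated multivariate $t$ law. ∎

Put $\tau_i^2=(X'X)^{-1}_{ii}$ and $Z_i=\hat\beta_i/\tau_i=\hat\sigma T_i$. Given $X$, the vector $Z$ is normal with mean $\theta=(\beta_i/\tau_i)$ and inverse covariance matrix $S=(\tau_i\tau_k(X'X)_{ik})$. Let $w=S(Z-\theta)$.

**Lemma A.2.** *Under (A1) and (A5), $\|S^{-1}\|\le C$ and $\max_{i,k}|S_{ik}|\le C$. For a suitable constant $C_0$, the following event $\mathcal E$ has probability tending to one: $Z'SZ\le C_0n$, $\|w\|_\infty\le\log n$, and no interval of length $2h$ contains more than $C_0nh$ of the numbers $|Z_i|$.*

*Proof.* By (A5), $c/n\le\tau_i^2\le C/n$, which gives the bounds on $S$. The first two parts of $\mathcal E$ follow from $Z'SZ=\|X\hat\beta\|^2$ and $w\sim N(0,S)$. They imply $\|Z\|\le C\sqrt n$.

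The conditional variance of $Z_i$ given $Z_1,\dots,Z_{i-1}$ is at least $1/S_{ii}\ge c$. So the count in a fixed interval of length $2h$ is stochastically dominated by a binomial variable with parameters $M$ and $Ch$. Apply Chernoff's bound to $O(n)$ such intervals covering $[0,C\sqrt n]$. ∎

Under (A1)–(A3), condition (A5) holds with fixed constants and with probability tending to one. This follows from chi-square tail bounds and the following fact (Davidson and Szarek, 2001): the smallest singular value of an $n\times M$ standard normal matrix is below $\sqrt n-\sqrt M-u$ with probability at most $e^{-u^2/2}$. Thus Lemma A.2 and Theorem 2.6 apply conditionally on $X$.

### *A.1. Proof of Theorem 2.1*

We first reduce the list to a family determined by $\hat\beta$. Let $Z_i^\circ=\hat\beta_i\{\nu/(\Sigma^{-1})_{ii}\}^{1/2}$, and let $J_j^\circ$ index the $j$ largest of the $|Z_i^\circ|$. Since $\nu(Z_i/Z_i^\circ)^2\sim\chi^2_{\nu+1}$,

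$$\max_i|Z_i/Z_i^\circ-1|=O_P\big(\sqrt{\nu^{-1}\log n}\big). \tag{8}$$

Work on $\mathcal E$, with the left-hand side of (8) at most $n^{-2/5}$. For $j<M$, put $t=\max_{k\notin J_j}|Z_k|$. If $i\in J_j\setminus J_j^\circ$, there is some $k\in J_j^\circ\setminus J_j$, and hence

$$t\le|Z_i|\le(1+3n^{-2/5})|Z_k|\le(1+3n^{-2/5})t.$$

If $t\le\log n$, there are at most $C_0nh$ such indices $i$. If $t>\log n$, then $j\le\|Z\|^2/\log^2n$. In both cases $J_j$ and $J_j^\circ$ differ in at most $Cn/\log^2n$ elements.

So, with probability tending to one, all the $J_j$ belong to a family of $e^{O(n/\log n)}$ sets that depends only on $\delta$. Also $q=\delta'\Sigma\delta\xrightarrow{P}\gamma/(1-\gamma)$ by Lemma A.1. It suffices to treat a fixed $J$ of size $j$, conditionally on $\delta$ with $q\le C$, with exponentially small error probability.

Represent $X'X$ as $G'G$, where $G$ has $n+1$ independent rows distributed as $z\sim N(0,\Psi)$. Then $\hat\beta(J)$ is the least squares coefficient of $G\hat\beta$ on $G_J$. The conditional covariance of $z_D$ given $z_J$ is $\{(\Sigma^{-1})_{DD}+\delta_D\delta_D'\}^{-1}$. Writing $v=v(J)$ and $\kappa=\kappa(J)$, the Sherman–Morrison formula gives

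$$\mathrm{Var}(\hat\beta'z\mid z_J)=v,\qquad \mathrm{Cov}(\hat\beta'z,\delta'z\mid z_J)=\kappa.$$

Moreover, $\delta'\Psi\delta=q/(1+q)\le1$, so $\kappa^2\le v\le\hat\beta'\Sigma\hat\beta\le C$.

Write $E(\hat\beta'z\mid z_J)=a'z$ with $a$ supported on $J$, and put $u=\hat\beta-a$. Then $Gu$ is independent of $G_J$, and

$$(\Psi u)_J=0,\qquad u'\Psi u=v,\qquad \delta'\Psi u=\kappa.$$

Let $x=\hat\beta-\hat\beta(J)$, and let $P$ be the projection on the columns of $G_J$. Since $Gx=(I-P)Gu$,

$$RSS(J)-RSS_M=\|(I-P)Gu\|^2,\qquad \|X\delta\|^2-\Delta(J)=(G\delta)'(I-P)Gu.$$

Given $G_J$, each expression is a sum of $n+1-j$ iid products of centred normal variables with bounded variances. The summands have means $v$ and $\kappa$, respectively. Fix $\eta\in(0,1)$. By Bernstein's inequality, the sums equal $(n-j)v+O(\eta n)$ and $(n-j)\kappa+O(\eta n)$, except with probability $Ce^{-c\eta^2n}$.

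Next, $x=u-\zeta$, where $\zeta$ is the least squares coefficient of the noise $Gu$ on $G_J$. By Lemma A.1, $\Psi_{JJ}^{1/2}\zeta_J$ is distributed as $\sqrt v\,U_1/\sqrt{V_1}$, with independent $U_1\sim N(0,I_j)$ and $V_1\sim\chi^2_{n-j+2}$. Also $\|\Psi_{JJ}^{-1/2}(\Psi\delta)_J\|\le1$. Hence, with the same error probability,

$$\delta'\Psi x=\kappa+O(\eta),\qquad x'\Psi x=v+\zeta'\Psi\zeta=\frac{nv}{n-j}+O(\eta).$$

Since $\Sigma=\Psi+(1+q)\Psi\delta\delta'\Psi$ and $\Sigma\delta=(1+q)\Psi\delta$, we have the identity

$$PE(J)=1+(\delta-x)'\Sigma(\delta-x)=(1+q)(1-\delta'\Psi x)^2+x'\Psi x.$$

Now take the union bound over the family, use $RSS_M\sim\chi^2_\nu$ and $\|X\delta\|^2\sim\chi_M^2$, and let $\eta\to0$. This proves the formulas for $RSS_j$, $\Delta_j$ and $PE_j$. The formula for $L_j$ follows from (3). ∎

### *A.2. Proof of Theorem 2.2*

Assume (A4). By Lemma A.1 and the law of large numbers, the empirical law of the pairs $(\sqrt\nu\hat\beta_i,\sqrt\nu\delta_i)$ converges in probability to the law of $(T,\xi)$, together with second moments. The distribution function of $|T|$ is continuous and strictly increasing on $[0,\infty)$. Therefore the sums of $\hat\beta_i^2$, $\hat\beta_i\delta_i$ and $\delta_i^2$ over $i\notin J_j^\circ$ equal

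$$\frac{\gamma}{1-\gamma}\,m_l+o_P(1),\qquad l=1,2,3,$$

uniformly in $\alpha=j/M$.

Convergence of second moments gives uniform integrability, so changing $o(n)$ indices alters these sums by $o_P(1)$. We may thus replace $J_j^\circ$ by $J_j$ and substitute in the definitions of $\kappa_j$ and $v_j$.

Under (A4'), $\|\delta\|_\infty\xrightarrow{P}0$. By (8), $\Gamma$ occupies the first places in both orderings with probability tending to one. The same argument then applies to the remaining coordinates. ∎

### *A.3. Proof of Theorem 2.3*

Write $k=M-j$. We first show that, uniformly in $j\ge|\Gamma|$,

$$RSS_j=(1+o_P(1))\{\nu+(\nu+k)\phi_k\},\qquad \phi_k=\frac{MH(k/M)}{\nu+MH(k/M)}. \tag{9}$$

Since $\nu/\log n\to\infty$, relation (8) remains valid and $\Gamma$ again comes first in both orderings. Represent $\delta$ as $U/\sqrt V$. Let $u_1<u_2<\cdots$ be the ordered values of $|U_i|$, $i\notin\Gamma$, and put $A_k=u_1^2+\dots+u_k^2$.

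By A.1, given $\delta$, the difference $RSS(J_j^\circ)-RSS_M$ is distributed as $A_k(V+A_k)^{-1}\chi^2_{\nu+k+1}$. Chi-square tail bounds and a union bound give

$$RSS(J_j^\circ)=(1+o_P(1))\Big\{\nu+(\nu+k)\frac{A_k}{\nu+A_k}\Big\}$$

uniformly in $k$.

The representation of uniform order statistics by sums of exponential variables shows that $MF(u_k)/k\to1$ in probability, uniformly in $k\ge\sqrt\nu$. Summing over the order statistics gives $A_k=(1+o_P(1))MH(k/M)$ uniformly for $\nu/2\le k\le M/2$. For larger $k$ this follows from the law of large numbers.

By (8), there is a sequence $\varrho_n\downarrow1$ such that, with probability tending to one, the complement of every $J_j$ lies between

$$\{i\notin\Gamma:|U_i|<u_k/\varrho_n\}\quad\text{and}\quad\{i\notin\Gamma:|U_i|\le\varrho_nu_k\}.$$

Concavity gives $F(\varrho_nu)\le\varrho_nF(u)$, so both sets have $k(1+o_P(1))$ elements, uniformly in $k\ge\nu$. Also $H(s')/H(s)\to1$ uniformly as $s'/s\to1$. Monotonicity of $RSS$ under inclusion now proves (9) for $k\ge\nu$. For $k<\nu$, both sides of (9) are $\nu(1+o_P(1))$, again by monotonicity.

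Put $\rho=\nu/n$. By (9), $RSS_j/(n-j)$ is asymptotic to $\nu/(\nu+k)+\phi_k$. For $k=y\sqrt{n\nu}$ this is asymptotic to

$$\sqrt\rho\,(1/y+\pi y^3/6),$$

locally uniformly in $y>0$. The first summand decreases in $k$ and the second increases, so the minimum is attained with $y$ in a compact subset of $(0,\infty)$. Minimizing gives $y^4=2/\pi$ and the value $K\sqrt\rho$. The indices $j<|\Gamma|$ play no role, since $RSS_j\ge n(1-o_P(1))$ for them. This proves the first assertion.

Let $\Lambda_j=\widetilde{GIC}(j)/n$. For both averaging factors,

$$\Lambda_{|\Gamma|}=o_P(1),\qquad \min_j\log\frac{RSS_j}{n-c_{n,j}}=-\ell_n+o_P(1).$$

Suppose that $a_n\le\ell_n-\epsilon$ for some $\epsilon>0$. Then $\min_j\Lambda_j\le-\epsilon+o_P(1)$. For fixed $\eta>0$ and $j\le(1-\eta)M$ we have $\phi_k\to1$. Since $a_n\to\infty$, for these $j$,

$$\Lambda_j\ge\log(1-j/n)+a_nj/n-o_P(1)\ge-o_P(1).$$

Hence $\hat j/M\xrightarrow{P}1$.

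Suppose now that $a_n\ge\ell_n+\epsilon$. For $k\le n\rho^{1/3}$,

$$\Lambda_j\ge-\ell_n+(\ell_n+\epsilon)(1-2\rho^{1/3})-o_P(1)=\epsilon-o_P(1).$$

For larger $k$ we have $\phi_k\ge c$, so $\Lambda_j\ge\log(ck/n)+a_nj/n$. This is at least $(\frac38-\frac13)\log(1/\rho)-C$ when $j\ge3n/4$, and at least $\eta a_n-C$ when $\eta n\le j<3n/4$. Both bounds tend to infinity, so $\hat j/M\xrightarrow{P}0$. ∎

### *A.4. Proof of Theorem 2.4*

Let $s=1-\alpha$ be the fraction of omitted predictors. By Theorems 2.1 and 2.2, the uniform limits of $RSS_j/n$, $(L_M-L_j)/n$ and $PE_M-PE_j$ are the continuous functions

$$r=1-\gamma+(1-\gamma\alpha)\bar v,\qquad g_L=(1-\gamma\alpha)(2\bar\kappa-\bar v),\qquad g_P=\frac{2\bar\kappa-\bar\kappa^2}{1-\gamma}-\frac{\bar v}{1-\gamma\alpha}.$$

We call $g_L$ and $g_P$ the gains. With $B=2|\bar\kappa|/(1-\gamma)-\bar v$, they satisfy $g_L\le(1-\gamma\alpha)B$ and $g_P\le B$. From $m_2^2\le m_1m_3$ and $0\le m_3\le1$ we obtain

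$$\bar\kappa^2\le\bar v,\qquad \gamma m_1\le\bar v\le\frac{\gamma m_1}{1-\gamma},\qquad|\bar\kappa|\le\frac{\gamma|m_2|}{1-\gamma}. \tag{10}$$

Take $\Theta_1\sim N(0,A)$ with $A=2/(1-\gamma)^2$. Then $m_1=(1+A)H(s)$ and $m_2=H(s)$, so $B\le-\gamma H(s)$. Both gains thus vanish at $s=0$ and are negative elsewhere. Also $\bar v_1\le Cs^3$, where $C$ depends only on $\gamma$.

Let $\Theta_2$ equal $0$ with probability $y<1/2$ and $b$ otherwise. At $t=b/2$, the numbers $s,m_1,m_2,m_3$ all tend to $y$ as $b\to\infty$. The gains then tend to $\gamma y$ and $\gamma y/\{(1-\gamma)(1-\gamma+\gamma y)\}$. For $s\ge2y$, we have $m_1\to\infty$ uniformly, so $B<0$ for large $b$ by (10). Fix $b$ so large that this holds and the maximum of each gain exceeds $3\gamma y/4$.

If either gain under $\Theta_2$ is at least $\gamma y/2$ at $s$, then

$$s<2y,\qquad \bar v_2\ge\gamma^2(1-\gamma)^2y^2/16,\qquad \bar v_1\le8Cy^3.$$

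Provided $y$ was chosen small enough, it follows that $\log(r_2/r_1)\ge c_0$ at every such $s$, for some $c_0>0$.

Since $r_1=r_2$ at $s=0$, we can choose $0<\eta\le\gamma y/8$ such that $\log(r_2/r_1)\le c_0/2$ wherever either gain under $\Theta_1$ is at least $-2\eta$. Let $\beta^{(l)}$ satisfy (A4) with $\Theta=\Theta_l$.

Suppose the assertion fails. Along a subsequence we can then find one data set from each model with two properties. The uniform approximations hold with error $o(1)$, and the selected index $j_l$ is within $\eta$ of optimal for $PE_j$ or for $L_j/n$. Put $s_l=1-j_l/M$.

On the first data set, criterion (5) at $j_1$ is at most its value at $j_2$. On the second, the reverse holds. Adding these inequalities cancels the penalties and gives

$$c_0\le\log\frac{r_2(s_2)}{r_1(s_2)}\le\log\frac{r_2(s_1)}{r_1(s_1)}+o(1)\le\frac{c_0}2+o(1),$$

a contradiction. ∎

### *A.5. Proof of Theorems 2.5 and 2.6*

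We begin with Theorem 2.6. The argument is an exponential form of Stein's (1981) identity, applied to a vector field that preserves the selected model.

Condition on $\hat\sigma$, which is independent of $Z$ and lies in $[1/2,2]$ with probability tending to one. Put $h'=\hat\sigma h$ and fix $j<M$. Up to a null set, $\mathbb R^M$ is the disjoint union of the cones

$$\mathcal C_D=\{Z:\max_{i\in D}|Z_i|<\min_{i\notin D}|Z_i|\},\qquad|D|=M-j.$$

On $\mathcal C_D$, the selected model $J=J_j$ is the complement of $D$. Put

$$t=\max_{i\in D}|Z_i|,\qquad b_i=\hat\beta_i(J)/\tau_i,\qquad f=Z-b.$$

The vector $f$ is determined by $f_D=Z_D$ and the normal equations $(Sf)_J=0$. Thus, on each cone, $t$ and $f$ depend only on $Z_D$. Also $Z'SZ=b'Sb+f'Sf$. With $W=\{i:t<|Z_i|\le t+h'\}$,

$$\Delta_j=w'(Z-\theta)-w'f,\qquad \hat c_j=j+\frac1{h'}\sum_{i\in W}b_i\,\mathrm{sign}(Z_i). \tag{11}$$

Define $\psi_i=Z_i-b_ig_i$, where $g_i=\min\{1,(|Z_i|-t)_+/h'\}$. Almost everywhere,

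$$\partial_i\psi_i=1-g_i-\mathbf 1\{i\in W\}\,b_i\,\mathrm{sign}(Z_i)/h'.$$

The vector $\psi-f$ is supported on $W$, with entries bounded in absolute value by $|b_i|$. On $\mathcal E$ we have $\|b\|\le C\sqrt n$ and $|W|\le C_0n^{2/3}$. Consequently,

$$\|\psi-f\|_1\le Cn^{5/6},\qquad \psi'S\psi+\sum_i(\partial_i\psi_i)^2\le Cn^{5/3},\qquad \mathrm{div}\,\psi=M-\hat c_j+O(n^{2/3}). \tag{12}$$

For the middle bound we used $\psi'S\psi\le2f'Sf+C\|\psi-f\|_1^2$.

Let $\Omega=\{f'Sf\le C_0n\}$. This set contains $\mathcal E$, and within each cone it restricts only $Z_D$. On $\Omega$ we have $t\le\|f\|\le C\sqrt n$, so $|b_i|\le t+h'+|f_i|\le C\sqrt n$ for $i\in W$. Hence $|\partial_i\psi_i|\le C_1n^{5/6}$ on $\Omega$, for all $i$.

Take $\lambda=\pm(2C_1n^{5/6})^{-1}$ and consider the map $Z\mapsto Z+\lambda\psi(Z)$ on $\Omega\cap\mathcal C_D$. It multiplies $Z_D$ by $1+\lambda$. For fixed $Z_D$ it acts separately on each remaining coordinate. That action is strictly increasing on $(t,\infty)$ and on $(-\infty,-t)$, and sends the endpoints $\pm t$ to $\pm(1+\lambda)t$.

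The map therefore preserves each cone and is injective on $\Omega$. It is locally Lipschitz on each cone, with a triangular Jacobian matrix. Changing variables in the normal density gives

$$E\Big[\mathbf 1_\Omega\exp\big(-\lambda w'\psi-\tfrac12\lambda^2\psi'S\psi\big)\prod_i(1+\lambda\,\partial_i\psi_i)\Big]\le1.$$

By Markov's inequality, the integrand exceeds $n^2$ with probability at most $n^{-2}$. Take a union bound over $j$ and the two signs of $\lambda$. Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, together with (12), we obtain

$$\max_j|w'\psi-\mathrm{div}\,\psi|\le Cn^{5/6}\log n$$

with probability tending to one.

On $\mathcal E$ we also have $|w'(\psi-f)|\le Cn^{5/6}\log n$, and $w'(Z-\theta)\sim\chi_M^2$. Substitution in (11) and (12) proves the first assertion of Theorem 2.6. The case $j=M$ is immediate, since then $f=0$.

If $J_j$ contains the support of $\beta$, then $L_j=\Delta_j$, and (3) gives $RSS_j=n-\hat c_j+o_P(n)$. The second assertion follows because $RSS_j\ge RSS_M=\nu+o_P(n)$.

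Finally, assume (A1)–(A3). Theorems 2.1 and 2.6 give, uniformly in $j$,

$$v_j=\frac{RSS_j-RSS_M}{n-j}+o_P(1),\qquad 1-\kappa_j=\frac{n-M+\hat c_j-j}{n-j}+o_P(1).$$

These quantities are uniformly bounded in probability, and $\hat\sigma^2\xrightarrow{P}1$. Inserting them in the formula for $PE_j$ yields (7) up to a uniform $o_P(1)$ term. Since $PE_j\ge1$, Theorem 2.5 follows. ∎

## References

Bellec, P. C., Tan, K. (2024). Uncertainty quantification for iterative algorithms in linear models with application to early stopping. arXiv:2404.17856.

Breiman, L., Freedman, D. (1983). How many variables should be entered in a regression equation? *J. Amer. Statist. Assoc.* 78:131–136.

Chang, X., Li, Y., Oymak, S., Thrampoulidis, C. (2021). Provable benefits of overparameterization in model compression: From double descent to pruning neural networks. *Proc. AAAI Conf. Artif. Intell.* 35. arXiv:2012.08749.

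Davidson, K. R., Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. 1. Amsterdam: North-Holland, pp. 317–366.

Deledalle, C.-A., Peyré, G., Fadili, J. (2013). Stein consistent risk estimator (SCORE) for hard thresholding. arXiv:1301.5874.

Freedman, D. A. (1983). A note on screening regression equations. *Amer. Statist.* 37:152–155.

Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli* 14:661–690.

Mielniczuk, J., Teisseyre, P. (2012). Selection of regression and autoregression models with initial ordering of variables. *Commun. Statist. Theor. Meth.* 41:4484–4502.

Mikkelsen, F. R., Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 54:819–841.

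Pokarowski, P., Mielniczuk, J. (2015). Combined $\ell_1$ and greedy $\ell_0$ penalized least squares for linear model selection. *J. Mach. Learn. Res.* 16:961–992.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9:1135–1151.

Tian Harris, X. (2016). Prediction error after model search. arXiv:1610.06107.

Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statistica Sinica* 25:1265–1296.

Zheng, X., Loh, W.-Y. (1995). Consistent variable selection in linear models. *J. Amer. Statist. Assoc.* 90:151–156.

Zheng, X., Loh, W.-Y. (1997). A consistent variable selection criterion for linear models with high-dimensional covariates. *Statistica Sinica* 7:311–325.
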